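\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\logic{\mathsf{L}}
\newcommand\PPL{\mathsf{PPL}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\LPP{\mathsf{LPP_1}}
\newcommand\D{\mathsf{D}}
\newcommand\ptime{\mathsf{P}}
\newcommand\np{\mathsf{NP}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\tsat{\mathsf{TSAT}}
\newcommand\Bel{\mathsf{B}}
\newcommand\Pos{\widehat{\mathsf{B}}}
\newcommand\Ind{\mathrm{Ind}}
\newcommand\evid{\mathcal{E}}

\title{The Complexity of Satisfiability for Towers of Probabilistic Operators:\\ A P/PSPACE Dichotomy and the Lottery Paradox}
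\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let PPL be the iterated probabilistic logic over a base logic L. Kokkinis proved that satisfiability in PPL is PSPACE-hard, by a reduction that keeps the Boolean connectives between the nested operators. We determine how much of this bound survives when those connectives are removed. Fix a finite set $\Gamma$ of L-formulas. A tower is a string of operators $P_{\geq s}$ and $P_{>s}$ applied to a member of $\Gamma$. Satisfiability of a set of towers is in P if the minimal unsatisfiable subsets of $\Gamma$ have at most two elements and those with two elements form a bipartite graph. For every other $\Gamma$ it is PSPACE-complete. In that case, with thresholds in binary, the problem is in P up to nesting depth two and NP-complete for every fixed larger depth bound.

We also treat a single operator. Fix a rational $s$ with $1/2\leq s<1$ and a lottery with $k\geq2$ tickets, and read belief as probability greater than $s$. The consistency of a set of statements built from ``ticket $i$ wins'' by belief and negation is PSPACE-complete if the lottery paradox arises, that is, if $(k-1)/k>s$. Otherwise it is in P.
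\end{abstract}

\textbf{keywords:} probabilistic logic, satisfiability, lower bounds, dichotomy, lottery paradox, justification logic

\section{Introduction}

\subsection{Background and Related Work}

Iterated probabilistic logics describe uncertainty about probabilities~\cite{FH94,ORM16}. They extend a base logic $\logic$ with operators $P_{\geq s}$, read ``with probability at least $s$'', which may be nested. If $p$ says that a coin shows tails, then $P_{\geq 0.8}P_{\geq 0.6}\,p$ says that the coin is probably biased. Kokkinis~\cite{Kok18}, from whom we take this example, studied the resulting logic $\PPL$ for an arbitrary extension $\logic$ of classical propositional logic. He showed that satisfiability in $\PPL$ is $\pspace$-hard, and that it is decidable in polynomial space with an oracle for conjunctions of literals of the base logic. As a consequence, the logic $\LPP$ over classical logic and the logic $\PPJ$ over justification logic are both $\pspace$-complete. One motivation for $\PPJ$ is Kyburg's lottery paradox~\cite{Kyb61,KOS16}. An agent who believes whatever has probability above $0.99$ will believe of each ticket in a fair lottery with a thousand tickets that it loses, while being certain that one of them wins.

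The lower bound of~\cite{Kok18} comes from the modal logic $\D$, by reading $\Box$ as $P_{\geq 1}$. It uses no probability strictly between $0$ and $1$, and it needs Boolean connectives between the operators. The coin and the lottery have the opposite form: the numbers matter, and each statement is just a string of operators in front of one of a few fixed events. We call such a formula a \emph{tower}, and we ask how far the lower bound extends to sets of towers.

Reductions from $\D$ do not answer this question. Halpern~\cite{Hal95} showed that modal satisfiability can stay hard with one variable, but his formulas use the connectives freely. For $\D$, the sets of connectives that give hardness were classified by Hemaspaandra, Schnoor and Schnoor~\cite{HSS10}. The closest earlier work is Hemaspaandra's study~\cite{Hem01} of \emph{poor man's logic}, whose formulas are built from literals with $\land$, $\Box$ and $\Diamond$. Over $\D$ this fragment is in $\ptime$, because a conjunction is satisfiable as soon as every two conjuncts are~\cite[Theorem~4.1]{Hem01}. It is $\pspace$-complete over frames in which each world has at most two successors~\cite[Theorem~4.2]{Hem01}. That proof uses an unbounded supply of variables and depends on the branching bound, which probabilistic models do not have. We know of no earlier hardness result for towers in probabilistic logic.

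\subsection{Our Contribution}

Fix a finite set $\Gamma$ of formulas of the base logic. We call $\Gamma$ \emph{bipartite} if its minimal unsatisfiable subsets have at most two elements and those with two elements form a bipartite graph. The two outcomes of a coin form a bipartite set, while three exclusive outcomes do not. For every base logic and every finite $\Gamma$, we classify the satisfiability of sets of towers over $\Gamma$, with thresholds in binary (Theorems~\ref{thm:bip}, \ref{thm:dich} and~\ref{thm:depth}):
\begin{center}
\begin{tabular}{l|ccc}
 & depth $\leq 2$ & depth $\leq d$, fixed $d\geq 3$ & any depth\\\hline
bipartite & in $\ptime$ & in $\ptime$ & in $\ptime$\\
not bipartite & in $\ptime$ & $\np$-complete & $\pspace$-complete
\end{tabular}
\end{center}
The thresholds $1/2$ and $1$ suffice for $\pspace$-hardness. With only the modal operators $P_{\geq1}$ and $P_{>0}$, the problem is in $\ptime$ for every finite $\Gamma$ (Remark~\ref{rem:modal}). So the hardness comes from the intermediate probabilities.

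The main construction needs only one operator and its dual, and this gives a second classification (Theorem~\ref{thm:lottery}). Fix a rational $s\in[1/2,1)$ and a lottery with $k\geq2$ tickets. Consider sets of formulas built from the events ``ticket $i$ wins'' by $P_{>s}$ and $\lnot$. Their satisfiability problem is $\pspace$-complete if $(k-1)/k>s$, and in $\ptime$ otherwise. This inequality is exactly the condition for the lottery paradox. For $s=0.99$ the problem is in $\ptime$ up to $100$ tickets and $\pspace$-complete from $101$ tickets on. For $s=1/2$, three tickets give $\pspace$-completeness.

Finally, our results distinguish $\LPP$ from $\PPJ$. Satisfiability of towers over literals is in $\ptime$ for the former and $\pspace$-hard for the latter. The difference is due to the application operation on justification terms.

\subsection{Outline of the Paper}

Section~\ref{sec:pre} defines towers and collects basic lemmas. Section~\ref{sec:lot} treats lotteries and contains the main reduction. Section~\ref{sec:gen} classifies all finite sets $\Gamma$. Section~\ref{sec:appl} specializes the results to $\LPP$ and $\PPJ$, and Section~\ref{sec:concl} lists open cases.

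\section{Preliminaries}\label{sec:pre}

We use the framework of~\cite{Kok18}. The base logic supplies a set of \emph{basic formulas} and a non-empty set of \emph{evaluations}, which assign truth values to the basic formulas. The formulas of $\PPL$ are generated from the basic formulas by $\lnot$, $\land$ and $P_{\geq s}$, for rational $s\in[0,1]$. We write $P_{>s}A$ for $\lnot P_{\geq 1-s}\lnot A$. A \emph{ground formula} is a Boolean combination of basic formulas.

\begin{definition}[Model]
A model consists of a non-empty set $U$ of worlds and, for each $w\in U$, an evaluation $v_w$ and a probability space $\langle W_w,H_w,\mu_w\rangle$ with $W_w\subseteq U$. Basic formulas are evaluated at $w$ by $v_w$, the connectives are classical, and
\[
w\models P_{\geq s}A \iff \mu_w(\{u\in W_w \mid u\models A\})\geq s .
\]
All sets occurring on the right are required to lie in $H_w$. A set of formulas is \emph{satisfiable} if all its members hold at one world of some model.
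\end{definition}

\begin{definition}[Towers]
An \emph{operator} is $P_{\geq s}$ with $0<s\leq1$ or $P_{>s}$ with $0\leq s<1$. It \emph{accepts} a number $x\in[0,1]$ if $x\geq s$, respectively $x>s$, and \emph{rejects} it otherwise. Let $\Gamma$ be a set of ground formulas. A \emph{tower} over $\Gamma$ is a formula $O_d\cdots O_1\gamma$, where $d\geq0$, the $O_i$ are operators and $\gamma\in\Gamma$. Its \emph{depth} is $d$ and its \emph{foot} is $\gamma$.

For a fixed finite $\Gamma$, the problem $\tsat(\Gamma)$ asks whether a given finite set of towers over $\Gamma$ is satisfiable. Its restriction to depth at most $d$ is $\tsat_d(\Gamma)$. Thresholds are fractions written in binary.
\end{definition}

Every operator accepts $1$ and rejects $0$. Hardness always refers to polynomial-time many-one reductions. For a set $K$ of formulas we put $P_{\geq1}K=\{P_{\geq1}A\mid A\in K\}$. The first lemma is the usual one-step analysis of probabilistic operators~\cite{FHM90,FH94,Kok18}.

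\begin{lemma}\label{lem:step}
Let $K$ be a finite set of formulas, let $(A_i)_{i\in S}$ be a finite family of formulas and let $(O_i)_{i\in S}$ be operators. Put
\[
\Delta=\{F\subseteq S\mid K\cup\{A_i\mid i\in F\}\text{ is satisfiable}\}.
\]
The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $P_{\geq1}K\cup\{O_iA_i\mid i\in S\}$ is satisfiable.
\item There is a probability distribution on $\Delta$ such that, for every $i\in S$, the operator $O_i$ accepts the probability of $\{F\mid i\in F\}$.
\item There are measurable sets $E_i\subseteq[0,1)$, for $i\in S$, such that $O_i$ accepts the Lebesgue measure of $E_i$, and the \emph{trace} $\{i\mid \omega\in E_i\}$ of every point $\omega\in[0,1)$ belongs to $\Delta$.
\end{enumerate}
If these hold, the evaluation at the satisfying world in (1) can be chosen freely.
\end{lemma}

\begin{proof}
Suppose that (1) holds at $w$. The worlds $u\in W_w$ that satisfy $K$ have measure $1$. Mapping each of them to $\{i\mid u\models A_i\}$ gives a distribution as in (2).

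Given (2), choose for each $F\in\Delta$ a model and a world $u_F$ satisfying $K\cup\{A_i\mid i\in F\}$. Take the disjoint union of these models. Add a world $w$ with any evaluation, whose probability space consists of the worlds $u_F$ with the given weights. Then $w$ witnesses (1).

Sets as in (3) induce a distribution on their traces. Conversely, given (2), partition $[0,1)$ into intervals indexed by $\Delta$ whose lengths are the weights. Let $E_i$ be the union of the intervals whose index contains $i$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\Phi$ be a finite set of towers and let $\Phi_d$ consist of its members of depth $d$. Then $\Phi$ is satisfiable if and only if every $\Phi_d$ is.
\end{lemma}

\begin{proof}
We prove the non-trivial direction by induction on the largest depth. For each $d\geq1$, Lemma~\ref{lem:step} gives a distribution on satisfiable sets of towers of depth $d-1$ that witnesses the satisfiability of $\Phi_d$. Sample from these distributions independently and take the union. By the induction hypothesis the union is always satisfiable. So Lemma~\ref{lem:step} gives a world satisfying $\bigcup_{d\geq1}\Phi_d$, and we choose its evaluation so that it satisfies $\Phi_0$.
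\end{proof}

The next bounds are instances of known ones~\cite{FH94,Kok18,SP08}. We include the short argument.

\begin{lemma}\label{lem:upper}
For finite $\Gamma$ we have $\tsat(\Gamma)\in\pspace$, and $\tsat_d(\Gamma)\in\np$ for every fixed $d$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sep} we may assume that the input consists of $n$ towers of the same depth $d$. Depth $0$ is decided by a finite table. For $d\geq1$, Carath\'eodory's theorem shows that the distribution in Lemma~\ref{lem:step} needs at most $n+1$ sets. We guess these sets and test them recursively. We check that suitable weights exist by linear programming, handling strict inequalities by maximizing a common slack. The recursion tree has depth $d$ and branching at most $n+1$. The procedure thus runs in non-deterministic polynomial space, which equals $\pspace$, and in non-deterministic polynomial time when $d$ is fixed.
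\end{proof}

\begin{definition}[Clash]
Two operators $O,O'$ are \emph{compatible} if there is an $x\in[0,1]$ such that $O$ accepts $x$ and $O'$ accepts $1-x$. Two towers $O_d\cdots O_1\gamma$ and $O'_d\cdots O'_1\gamma'$ of equal depth \emph{clash} if $\{\gamma,\gamma'\}$ is unsatisfiable and there is no $i$ for which $O_i,O'_i$ are compatible.
\end{definition}

The probabilities of two exclusive formulas add up to at most $1$. Hence, by induction on the depth, two clashing towers are never satisfiable together.

\section{Towers over Lotteries}\label{sec:lot}

A \emph{lottery} with $k\geq2$ tickets is a sequence $e_1,\ldots,e_k$ of satisfiable ground formulas such that each evaluation satisfies exactly one of them. In classical logic one may take $e_i=\lnot p_1\land\cdots\land\lnot p_{i-1}\land p_i$ for $i<k$ and $e_k=\lnot p_1\land\cdots\land\lnot p_{k-1}$.

Fix a rational $t$ with $0<t\leq1/2$. The belief operator and its dual are
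\[
\Bel=P_{>1-t},\qquad \Pos=P_{\geq t}.
\]
A \emph{belief statement} is a word over $\{\Bel,\lnot\}$ followed by some $e_i$. Since $\Pos A$ is equivalent to $\lnot\Bel\lnot A$, we can translate in linear time between belief statements and towers with operators $\Bel,\Pos$ over $\Lambda=\{e_i,\lnot e_i\mid 1\leq i\leq k\}$.

The lottery paradox arises when $\{\Bel\lnot e_1,\ldots,\Bel\lnot e_k\}$ is satisfiable. This means that $k$ non-negative numbers smaller than $t$ can add up to $1$, that is, $kt>1$.

\begin{theorem}\label{thm:lottery}
Fix a lottery with $k\geq2$ tickets and a rational $t\in(0,1/2]$. Satisfiability of finite sets of belief statements is in $\ptime$ if $kt\leq1$, and is $\pspace$-complete if $kt>1$.
\end{theorem}

\subsection{The Upper Bound}

The first half of the theorem follows from Lemma~\ref{lem:sep} and the following criterion.

\begin{lemma}\label{lem:easy}
Assume $kt\leq1$. A set $\Phi$ of towers of depth $d$ over $\Lambda$ with operators $\Bel,\Pos$ is satisfiable if and only if no two of its members clash and it does not contain all of $\Bel^d\lnot e_1,\ldots,\Bel^d\lnot e_k$.
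\end{lemma}

\begin{proof}
The $k$ listed towers are jointly unsatisfiable. This is clear for $d=0$. It passes from $d-1$ to $d$ because $k$ events of probability less than $t$ cannot cover a probability space. So the conditions are necessary.

We prove sufficiency by induction on $d$. Say that a tower \emph{suits} $i$ if its foot is true whenever $e_i$ is. Every tower over $\Lambda$ suits some $i$, and two towers that suit the same $i$ do not clash. Let $d=0$. If $\Phi$ contains some $e_i$, then all its members suit $i$. Otherwise they all suit any $i$ with $\lnot e_i\notin\Phi$. In both cases $\Phi$ is satisfiable.

Let $d\geq1$, and put
\[
V_0=\{A\mid \Bel A\in\Phi\},\qquad V=V_0\cup\{A\mid\Pos A\in\Phi\},\qquad N_i=\Bel^{d-1}\lnot e_i .
\]
The operator $\Bel$ is compatible with neither $\Bel$ nor $\Pos$. Hence no member of $V_0$ clashes with a member of $V$, whereas $N_i$ clashes with every member of $V$ that has foot $e_i$. By assumption, $R=\{i\mid N_i\notin V_0\}$ is non-empty.

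Let $D_i$ consist of the members of $V$ that suit $i$, and let $F_i=V_0\cup D_i$. These sets contain no clash, and $N_i\notin D_i$. By the induction hypothesis every $D_i$ is satisfiable, and so is $F_i$ for $i\in R$. By Lemma~\ref{lem:step} we need a distribution on satisfiable subsets of $V$ in which each member of $V_0$ has probability above $1-t$ and each member of $V$ has probability at least $t$.

\emph{Case 1: some $N_j$ is not in $V$.} Then all the $F_i$ are satisfiable. Choose $i$ uniformly and take $F_i$. Members of $V_0$ get probability $1$, and members of $V$ get at least $1/k\geq t$.

\emph{Case 2: $|R|\geq2$.} Choose $i\in R$ uniformly and take $F_i$. A member of $V$ with foot $e_j$ has $j\in R$, and one with foot $\lnot e_j$ suits every element of $R\setminus\{j\}$. So the same bounds hold.

\emph{Case 3: all $N_j$ are in $V$ and $|R|=1$,} say $R=\{1\}$. As $N_1\in V$ and $N_2\in V_0$ do not clash, we have $k\geq3$. No member of $V$ has a foot $e_j$ with $j\geq2$, and no member of $V_0$ has foot $e_1$. Give the sets $F_1,D_2,D_3$ the weights $1-t,\ t/2,\ t/2$. A member of $V_0$ has a foot $\lnot e_j$, so it lies in $F_1$ and in at least one of $D_2,D_3$. Its probability is at least $1-t/2$. A member of $V$ with foot $\lnot e_1$ lies in $D_2$ and $D_3$, so it has probability at least $t$. Every other member of $V$ lies in $F_1$ and has probability at least $1-t\geq t$.
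\end{proof}

\subsection{The Lower Bound}

We prove a slightly more general statement, which Section~\ref{sec:gen} also uses. In this subsection $\Bel$ may be any operator allowed by that statement.

\begin{theorem}\label{thm:main}
Fix a rational $t\in(0,1/2]$ and an integer $k>1/t$. Let $\Pos=P_{\geq t}$, and let $\Bel$ be an operator that rejects $1-t$ and accepts $1-t/2$. Fix a finite set $K$ of formulas and formulas $\alpha_1,\ldots,\alpha_k$ such that each $K\cup\{\alpha_i\}$ is satisfiable and each $K\cup\{\alpha_i,\alpha_j\}$ with $i\neq j$ is not. Then satisfiability is $\pspace$-hard for sets of the form
\begin{equation}\label{eq:form}
P_{\geq1}^{\,d}K\ \cup\ \{\sigma_i\,\alpha_{c(i)}\mid i\in I\},
\end{equation}
where $I$ is finite, $c\colon I\to\{1,\ldots,k\}$ and $\sigma_i\in\{\Bel,\Pos\}^d$.
\end{theorem}

To evaluate a quantified Boolean formula, we have to pass a whole partial assignment from a world to one of its successors. The difficulty is that we can neither place a conjunction under an operator nor assert a variable with certainty. We use auxiliary towers to force many formulas of probability at least $t$ to hold on the \emph{same} set of successors. This set then plays the role of their conjunction. We first develop a way to introduce auxiliary towers at any level of nesting.

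\subsubsection{Complexes and Rounds}

A \emph{complex} on a finite set $I$ of vertices is a non-empty family of subsets of $I$ that is closed under taking subsets. For example, the independent sets of a graph $G$ form a complex $\Ind(G)$.

Let $\Delta$ be a complex on $I$ and let $J\subseteq I$. Assign $\Pos$ to the vertices in $J$ and $\Bel$ to the others. A \emph{realization} of $S\subseteq I$ is a family of measurable sets $E_i\subseteq[0,1)$, $i\in S$, whose measures are accepted by the assigned operators and whose traces all lie in $\Delta$. The sets that have a realization form a complex $T_J\Delta$. It has two simple properties.
\begin{enumerate}[label=(T\arabic*)]
\item $\Delta\subseteq T_J\Delta$. Indeed, we can take $E_i=[0,1)$ for all $i$.
\item If $i\neq j$, $\{i,j\}\notin\Delta$ and $\{i,j\}\not\subseteq J$, then $\{i,j\}\notin T_J\Delta$. Indeed, a set of measure above $1-t$ meets every set of measure at least $t$.
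\end{enumerate}

\begin{definition}[Round]
Let $\Delta$ be a complex on a set $I$ whose vertices have colours in $\{1,\ldots,k\}$. A \emph{round} specifies
\begin{itemize}
\item a finite set $Z$ of new coloured vertices;
\item a set of new edges on $I\cup Z$, each of which has an endpoint in $Z$ and joins vertices of different colours;
\item a set $J\subseteq I\cup Z$.
\end{itemize}
The round turns $\Delta$ into the complex $T_J\Delta^+$ on $I\cup Z$, where
\[
\Delta^+=\{S\subseteq I\cup Z\mid S\cap I\in\Delta\text{ and $S$ contains no new edge}\}.
\]
\end{definition}

Since $\Delta\subseteq\Delta^+\subseteq T_J\Delta^+$, a round never removes a set from the complex.

\begin{lemma}\label{lem:compile}
Suppose that a sequence of $n$ rounds turns the complex $\{\emptyset\}$ on the empty set into a complex $\Delta$ on $I$, with colouring $c$. From the rounds one can compute in polynomial time a number $d\leq|I|^2+n$ and words $\sigma_i\in\{\Bel,\Pos\}^d$ such that the set~\eqref{eq:form} is satisfiable if and only if $I\in\Delta$.
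\end{lemma}

\begin{proof}
Words $(\sigma_i)_{i\in I}$ of common length $d$ \emph{represent} the family of all $S\subseteq I$ for which $P_{\geq1}^{\,d}K\cup\{\sigma_i\alpha_{c(i)}\mid i\in S\}$ is satisfiable. Suppose they represent a complex $\Theta$. Prefix $\sigma_i$ with $\Pos$ for $i\in J$ and with $\Bel$ otherwise. By Lemma~\ref{lem:step}, the new words represent $T_J\Theta$. The empty words represent $\Ind(G_0)$, where $G_0$ joins all pairs of vertices of different colours. It therefore suffices to get from $\Ind(G_0)$ to $\Delta$ by an explicit sequence of at most $|I|^2+n$ operations $T_J$.

If $ij$ is an edge of a graph $G'$ on $I$, then
\[
T_{\{i,j\}}\Ind(G')=\Ind(G'-ij).
\]
The inclusion from left to right follows from (T2). For the other inclusion, use $E_i=[0,\frac12)$ and $E_j=[\frac12,1)$, and use $[0,1)$ for all other vertices. Let $G\subseteq G_0$ consist of the edges of all the rounds. Deleting the other edges one at a time, we reach $\Ind(G)$.

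Let $\Delta_\ell$ be the complex after $\ell$ rounds and $I_\ell$ its vertex set. Let $J_\ell\subseteq I_\ell$ be the set specified in round $\ell$. Define
\[
\Theta_\ell=\{S\subseteq I\mid S\cap I_\ell\in\Delta_\ell\text{ and $S$ contains no edge of a round after $\ell$}\}.
\]
Then $\Theta_0=\Ind(G)$ and $\Theta_n=\Delta$. It remains to show that $\Theta_\ell=T_{J_\ell}\Theta_{\ell-1}$.

An edge of a round after $\ell$ has an endpoint outside $I_\ell$, hence outside $J_\ell$. By (T2), a set containing such an edge belongs to neither side. Now let $S$ contain no such edge. A subset $F$ of $S$ lies in $\Theta_{\ell-1}$ exactly when $F\cap I_\ell\in\Delta_{\ell-1}^+$. So a realization of $S$ over $\Theta_{\ell-1}$ restricts to a realization of $S\cap I_\ell$ over $\Delta_{\ell-1}^+$. Conversely, a realization of $S\cap I_\ell$ extends to $S$ by giving $[0,1)$ to the remaining vertices. Thus $S\in T_{J_\ell}\Theta_{\ell-1}$ if and only if $S\cap I_\ell\in\Delta_\ell$.
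\end{proof}

\subsubsection{Simulating Conjunction}

Write $t=q/p$ with positive integers $p,q$. Then $2q\leq p<kq$. The \emph{circular clique} $R$~\cite{Vin88} has vertices $0,\ldots,p-1$, with $i$ and $j$ adjacent when $q\leq|i-j|\leq p-q$. It is invariant under cyclic shifts, and the neighbours of $0$ are $q,\ldots,p-q$.

Within a round, let $z$ be a new coloured vertex and let $Y$ be a set of old vertices. To \emph{bind $Y$ to $z$}, we do the following for each of the $k$ colours. We add a new copy of $R-0$, and we join its vertices $q,\ldots,p-q$ to $z$ and to every vertex of $Y$ of that colour. In this way $z$ and each of those vertices of $Y$ can serve as the missing vertex $0$. Binding adds $k(p-1)$ \emph{auxiliary} vertices, however large $Y$ is. In the next lemma, adjacency refers to the edges added by the binding.

\begin{lemma}\label{lem:bind}
Binding has the following properties.
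\begin{enumerate}[label=(\alph*)]
\item The auxiliary vertices can be coloured so that adjacent vertices have different colours.
\item Let $S\subseteq Y$. Suppose that $z$, the vertices of $S$ and the auxiliary vertices are given subsets of $[0,1)$ of measure at least $t$, disjoint for adjacent vertices. Then $E_y=E_z$ up to a null set for every $y\in S$.
\item Suppose that $z$ and all vertices of $Y$ are given the same interval $E\subseteq[0,1)$ of length $t$. Then the auxiliary vertices can be given sets of measure $t$ so that adjacent vertices have disjoint sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the copy for one colour. Choose two distinct colours $c_1,c_2$ that include this colour and the colour of $z$. Any set of at most $q$ consecutive vertices of $R$ is independent. Give $c_1$ to $1,\ldots,q-1$ and $c_2$ to $p-q+1,\ldots,p-1$. There remain the vertices $q,\ldots,p-q$, whose number is $p-2q+1\leq(k-2)q$. Split them into at most $k-2$ blocks of at most $q$ consecutive vertices, and use the other $k-2$ colours on the blocks.

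(b) An independent set of $R$ has at most $q$ elements, by Katona's circle argument~\cite{Kat72}: after a shift it contains $0$, and the other non-neighbours of $0$ are covered by the $q-1$ edges $\{i,i+p-q\}$ with $1\leq i<q$.

Let $y\in S$, and let $E_1,\ldots,E_{p-1}$ be the sets given to the copy for the colour of $y$. Let $E_0$ be either $E_y$ or $E_z$. The sum of the indicator functions of $E_0,\ldots,E_{p-1}$ is at most $q$ everywhere, and its integral is at least $pt=q$. Hence
\[
\mathbf 1_{E_0}=q-\sum_{i=1}^{p-1}\mathbf 1_{E_i}\qquad\text{almost everywhere.}
\]
The right-hand side is the same for both choices of $E_0$.

(c) Partition $[0,1)$ into sets $L_0,\ldots,L_{p-1}$ of measure $1/p$ with $E=L_0\cup\cdots\cup L_{q-1}$. In every copy, give vertex $i$ the set $L_i\cup\cdots\cup L_{i+q-1}$, with indices modulo $p$. The sets for $i$ and $j$ are disjoint whenever $q\leq|i-j|\leq p-q$, and the set for $0$ is $E$.
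\end{proof}

\subsubsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from the truth problem for quantified Boolean formulas $Q_1v_1\cdots Q_nv_n\,\varphi$, where $\varphi$ is a conjunction of clauses with at most three literals on distinct variables. This problem is $\pspace$-complete~\cite{Sto76}. We may assume that each universal variable has exactly one positive and one negative occurrence. To achieve this, replace $\forall v$ by $\forall v'\exists v$ and add the clauses $v'\lor\lnot v$ and $\lnot v'\lor v$.

Let $m=\lfloor1/t\rfloor$. Then
\[
m\geq2,\qquad mt\leq1<(m+1)t,\qquad m+1\leq k .
\]
We perform one round for $\varphi$, followed by one round for each of $v_n,\ldots,v_1$, in this order.

\paragraph{The First Round.}
For each clause, add a clique of $m+1$ new vertices with distinct colours. For each literal of the clause, label a separate vertex of the clique with that literal. Let $J$ contain all vertices.

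For $b\in\{0,1\}$, let $X_{i,b}$ be the set of vertices labelled with the literal of $v_i$ that is \emph{false} when $v_i=b$. Put $X_i=X_{i,0}\cup X_{i,1}$. This set meets each clique at most once. So it belongs to the complex after the first round, and therefore
\begin{equation}\label{eq:junk}
X_i\text{ belongs to the complex after every round.}
\end{equation}

\paragraph{The Invariant.}
For $0\leq j\leq n$, let $\Sigma_j$ be the complex obtained after the first round and the rounds for $v_n,\ldots,v_{j+1}$. Let $V_j$ be its vertex set, and put $C_j=V_j\setminus(X_1\cup\cdots\cup X_j)$. For $a\in\{0,1\}^j$ put $X(a)=\bigcup_{i\leq j}X_{i,a_i}$. We will ensure that, for all such $a$,
\begin{equation}\label{eq:inv}
C_j\cup X(a)\in\Sigma_j\iff Q_{j+1}v_{j+1}\cdots Q_nv_n\,\varphi(a,v_{j+1},\ldots,v_n)\text{ is true.}
\end{equation}

Let $j=n$. The set $C_n\cup X(a)$ contains the whole clique of a clause exactly when $a$ falsifies the clause. In that case it has no realization, because $(m+1)t>1$. If $a$ satisfies $\varphi$, the set has at most $m$ vertices in each clique, and we can give these disjoint intervals of length $t$. This proves~\eqref{eq:inv} for $j=n$.

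Assume~\eqref{eq:inv} for some $j\geq1$, and put $Y=V_j\setminus X_j$. Let $Z$ be the set of vertices added in the round for $v_j$, which we describe below. For $a\in\{0,1\}^{j-1}$ write
\[
S=C_j\cup X(a)\subseteq Y,\qquad S^*=C_{j-1}\cup X(a)=S\cup X_j\cup Z .
\]
To obtain~\eqref{eq:inv} for $j-1$, we need the following. If $Q_j=\exists$, then $S^*$ has a realization over $\Sigma_j^+$ if and only if $S\cup X_{j,b}\in\Sigma_j$ for some $b$. If $Q_j=\forall$, the same holds with ``both'' in place of ``some''.

\paragraph{Existential Rounds.}
Add $m+1$ vertices $z,z_0,\ldots,z_{m-1}$ with distinct colours, and all edges between them except $zz_0$ and $zz_1$. Bind $Y$ to $z$, bind $X_{j,0}$ to $z_0$, and bind $X_{j,1}$ to $z_1$. Let $J$ contain all vertices.

Take a realization of $S^*$. Since $(m+1)t>1$, two of the sets $E_z,E_{z_0},\ldots,E_{z_{m-1}}$ meet in positive measure. Adjacent vertices have disjoint sets, so these two are $E_z$ and $E_{z_b}$ for some $b\in\{0,1\}$. By Lemma~\ref{lem:bind}(b), almost every point of their intersection has a trace containing $S\cup X_{j,b}$. Hence $S\cup X_{j,b}\in\Sigma_j$.

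Conversely, let $S\cup X_{j,b}\in\Sigma_j$. Put $E_{z_i}=[it,(i+1)t)$ for $0\leq i<m$, and $E_z=E_{z_b}$. Give each old vertex of $S^*$ the set of the vertex to which it is bound. Use Lemma~\ref{lem:bind}(c) for the auxiliary vertices. No trace contains a new edge. The old vertices in a trace form one of the sets $S\cup X_{j,b}$, $X_{j,1-b}$ and $\emptyset$. All three lie in $\Sigma_j$, by the assumption and~\eqref{eq:junk}. So we have a realization of $S^*$.

\paragraph{Universal Rounds.}
Here $X_{j,0}=\{x_0\}$ and $X_{j,1}=\{x_1\}$ are singletons. Add a vertex $z$ of any colour and bind $Y$ to it. Let $J$ contain all vertices except $x_0$ and $x_1$.

Take a realization of $S^*$ and let $b\in\{0,1\}$. The set $E_z$ has measure at least $t$ and $E_{x_b}$ has measure above $1-t$, so they meet in positive measure. By Lemma~\ref{lem:bind}(b), some trace contains $S\cup\{x_b\}$. Hence $S\cup\{x_b\}\in\Sigma_j$.

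Conversely, suppose that $S\cup\{x_0\}$ and $S\cup\{x_1\}$ lie in $\Sigma_j$. Give $[0,t)$ to $z$ and to the vertices of $S$, and use Lemma~\ref{lem:bind}(c) for the auxiliary vertices. Put
\[
E_{x_0}=[t/2,1),\qquad E_{x_1}=[0,t/2)\cup[t,1).
\]
Both sets have measure $1-t/2$, which $\Bel$ accepts. No trace contains a new edge. The old vertices in a trace form one of $S\cup\{x_1\}$, $S\cup\{x_0\}$ and $\{x_0,x_1\}$. The last of these lies in $\Sigma_j$ by~\eqref{eq:junk}, so we have a realization of $S^*$.

\paragraph{Complexity Analysis.}
For $j=0$, the invariant says that $V_0\in\Sigma_0$ if and only if the quantified formula is true. The rounds are legal by Lemma~\ref{lem:bind}(a). The first adds $m+1$ vertices per clause. Each later round adds at most $m+1+3k(p-1)$ vertices, which is a constant. So the rounds can be written down in polynomial time, and Lemma~\ref{lem:compile} completes the reduction.
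\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
For $kt\leq1$ use Lemmas~\ref{lem:sep} and~\ref{lem:easy}. For $kt>1$ apply Theorem~\ref{thm:main} with $K=\emptyset$, $\alpha_i=e_i$ and $\Bel=P_{>1-t}$. Membership in $\pspace$ follows from Lemma~\ref{lem:upper}.
\end{proof}

\section{Towers over Arbitrary Ground Formulas}\label{sec:gen}

We now allow all operators and classify the sets of feet.

\begin{definition}[Bipartite Set]
The \emph{conflict graph} of a set $\Gamma$ of ground formulas has the satisfiable members of $\Gamma$ as vertices. Two of them are adjacent if they are not satisfiable together. We call $\Gamma$ \emph{bipartite} if this graph is bipartite and every finite minimal unsatisfiable subset of $\Gamma$ has at most two elements.
\end{definition}

\subsection{The Upper Bound}

The next theorem is a probabilistic counterpart of Hemaspaandra's pairwise criterion for $\D$~\cite[Theorem~4.1]{Hem01}. Its induction step is the standard argument that the stable set polytope of a bipartite graph is described by its edges.

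\begin{theorem}\label{thm:bip}
Let $\Gamma$ be bipartite, possibly infinite. A finite set of towers over $\Gamma$ is satisfiable if and only if each foot is satisfiable and no two towers clash. In particular, $\tsat(\Gamma)\in\ptime$ for finite bipartite $\Gamma$.
\end{theorem}

\begin{proof}
A tower with an unsatisfiable foot is unsatisfiable, since every operator rejects $0$. So the conditions are necessary. For the converse, Lemma~\ref{lem:sep} lets us assume a common depth $d$. We use induction on $d$. The case $d=0$ holds by definition.

Let the towers be $O_iA_i$, and write $i\sim j$ if $A_i$ and $A_j$ clash. If $i\sim j$, the two feet lie on opposite sides of a fixed bipartition of the conflict graph. Moreover, $O_i$ and $O_j$ are compatible, since $O_iA_i$ and $O_jA_j$ do not clash. Choose $x_{ij}$ accepted by $O_i$ and $x_{ji}$ accepted by $O_j$ with $x_{ij}+x_{ji}=1$. Let $x_i$ be the least $x_{ij}$ with $j\sim i$, or $1$ if there is none.

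Put $E_i=[0,x_i)$ for feet on one side and $E_i=[1-x_i,1)$ for feet on the other. Then $O_i$ accepts the measure of $E_i$, and $E_i\cap E_j=\emptyset$ whenever $i\sim j$. By the induction hypothesis every trace gives a satisfiable set, and Lemma~\ref{lem:step} applies.
\end{proof}

\subsection{The Lower Bound}

A shortest odd cycle of a graph has no chords. So if $\Gamma$ is not bipartite, it contains distinct formulas $\beta_1,\ldots,\beta_r$, with $r\geq3$, of one of two kinds.
\begin{enumerate}[label=(O\arabic*)]
\item They form a minimal unsatisfiable set.
\item They form a chordless odd cycle of the conflict graph, in this order, and every independent set of this cycle is satisfiable.
\end{enumerate}

\begin{theorem}\label{thm:dich}
If $\Gamma$ is finite and not bipartite, then $\tsat(\Gamma)$ is $\pspace$-complete. Hardness holds with the operators $P_{\geq1/2}$, $P_{>1/2}$ and $P_{\geq1}$ alone, and also with $P_{\geq3/4}$ in place of $P_{>1/2}$.
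\end{theorem}

\begin{proof}
We first find a minimal unsatisfiable set $\{A_1,\ldots,A_r\}$ of towers. In case (O1) put $A_i=\beta_i$. In case (O2) put $A_i=P_{\geq1/2}\beta_i$. These towers require the probabilities of the $\beta_i$ to add up to at least $r/2$, while a world satisfies at most $(r-1)/2$ of the $\beta_i$. So they are jointly unsatisfiable. Removing a vertex from the cycle leaves a path. Giving weight $1/2$ to each side of its bipartition satisfies the remaining towers.

Now define
\[
K=\{P_{\geq1/2}A_i\mid i\leq3\}\cup\{P_{\geq1}A_i\mid i>3\},\qquad \alpha_i=P_{\geq1}A_i\quad(i\leq3).
\]
The set $K\cup\{\alpha_1\}$ is satisfiable: in Lemma~\ref{lem:step}, give weight $1/2$ to each of $\{A_i\mid i\neq2\}$ and $\{A_i\mid i\neq3\}$. The set $K\cup\{\alpha_1,\alpha_2\}$ is unsatisfiable, since it gives $A_1\land\cdots\land A_r$ probability at least $1/2$. The other indices are symmetric. Theorem~\ref{thm:main} therefore applies with $t=1/2$, $k=3$, and $\Bel=P_{>1/2}$ or $\Bel=P_{\geq3/4}$. All formulas in~\eqref{eq:form} are then towers over $\Gamma$. The upper bound is Lemma~\ref{lem:upper}.
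\end{proof}

\subsection{Bounded Depth}

To find the least depth at which hardness appears, we show that towers of depth one can express a linear inequality in three variables.

\begin{lemma}\label{lem:facet}
Suppose that $\Gamma$ is not bipartite. There are $\gamma_1,\gamma_2,\gamma_3\in\Gamma$, a finite set $K_0$ of towers of depth one over $\Gamma$, and rationals $\theta,\eta$ with $0<\theta-\eta<\theta+\eta<1$, such that for all rational $u_1,u_2,u_3\in[-\eta,\eta]$,
\[
K_0\cup\{P_{\geq\theta+u_i}\gamma_i\mid i\leq3\}\text{ is satisfiable}\iff u_1+u_2+u_3\leq0 .
\]
\end{lemma}

\begin{proof}
Indices are taken modulo $r$. In case (O1) put $\gamma_i=\beta_i$ and $h=r-1$. In case (O2) put $\gamma_i=\beta_{2i}$ and $h=(r-1)/2$. In both cases $\gcd(h,r)=1$, no evaluation satisfies more than $h$ of the $\gamma_i$, and each set $\{\gamma_i,\ldots,\gamma_{i+h-1}\}$ is satisfiable. Let $\theta=h/r$ and $K_0=\{P_{\geq\theta}\gamma_i\mid 3<i\leq r\}$. The probabilities of the $\gamma_i$ add up to at most $h=r\theta$, which gives the implication from left to right.

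Let $\chi_i\in\{0,1\}^r$ be the incidence vector of $\{i,\ldots,i+h-1\}$. The vector $\chi_{i+1}-\chi_i$ is the difference of the unit vectors with indices $i+h$ and $i$. As $\gcd(h,r)=1$, these differences span the space of vectors with coordinate sum $0$. So the barycentre $(\theta,\ldots,\theta)$ of the $\chi_i$ is an interior point of their convex hull, relative to the hyperplane with coordinate sum $h$. For small enough $\eta$, this hull contains
\[
(\theta+u_1,\ \theta+u_2,\ \theta-u_1-u_2,\ \theta,\ldots,\theta)
\]
for all $u_1,u_2\in[-\eta,\eta]$. When $u_3\leq-u_1-u_2$, a convex combination that gives this point is a distribution as required in Lemma~\ref{lem:step}.
\end{proof}

\begin{theorem}\label{thm:depth}
For every finite $\Gamma$ we have $\tsat_2(\Gamma)\in\ptime$. If $\Gamma$ is finite and not bipartite, then $\tsat_d(\Gamma)$ is $\np$-complete for every fixed $d\geq3$.
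\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sep} we may treat each depth separately. Depth one is a linear program with at most $2^{|\Gamma|}$ weights. Consider $n$ towers $O_iA_i$ of depth two. The operators are linearly ordered by inclusion of the sets that they accept. Hence the $A_i$ with a given foot form a chain under implication, and those true at a world form a final segment of the chain. Choosing one segment for each foot gives at most $(n+1)^{|\Gamma|}$ candidates for the set of all $A_i$ true at a world. We test each candidate by the algorithm for depth one. Every satisfiable set of $A_i$'s is contained in a satisfiable candidate. So condition (2) of Lemma~\ref{lem:step} becomes a linear program of polynomial size.

For the second statement, by Lemma~\ref{lem:upper} it suffices to prove $\np$-hardness for $d=3$. We reduce from \textsc{Partition}~\cite{Kar72}. After scaling, an instance consists of positive rationals $w_1,\ldots,w_n$ with sum $1/(2n)$. It asks whether some $S\subseteq\{1,\ldots,n\}$ has weight $w(S)=\sum_{j\in S}w_j$ equal to $b=1/(4n)$.

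\paragraph{Depth One.}
Take the data of Lemma~\ref{lem:facet}, put $\delta=\eta/n$, and define
\begin{align*}
Y_{1,j}&=P_{\geq\theta+j\delta}\,\gamma_1 && (0\leq j\leq n),\\
Y_{2,j}&=P_{\geq\theta+j\delta}\,\gamma_2 && (0\leq j\leq 1),\\
Y_{3,j}&=P_{\geq\theta+(j-n)\delta}\,\gamma_3 && (0\leq j\leq n-1).
\end{align*}
Each $Y_{i,j+1}$ implies $Y_{i,j}$. The set $K_0\cup\{Y_{1,x},Y_{2,y},Y_{3,z}\}$ is satisfiable exactly when $x+y+z\leq n$. Let $K_1=K_0\cup\{Y_{1,0},Y_{2,0},Y_{3,0}\}$, and let $\mathcal Y$ consist of the $Y_{i,j}$ with $j\geq1$. A world satisfying $K_1$ thus satisfies at most $n$ members of $\mathcal Y$.

For $1\leq j\leq n$ put $G_j=\{Y_{1,1},\ldots,Y_{1,j-1}\}\cup\{Y_{3,1},\ldots,Y_{3,n-j}\}$. The $2n$ sets
\[
G_j\cup\{Y_{1,j}\},\qquad G_j\cup\{Y_{2,1}\}\qquad(1\leq j\leq n)
\]
have $n$ elements each, and each is satisfiable together with $K_1$. Let $\pi(Y)$ be the probability that a uniformly chosen one of them contains $Y$. Then $\pi(Y)>0$ for all $Y\in\mathcal Y$, and
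\[
\sum_{Y\in\mathcal Y}\pi(Y)=n,\qquad \pi(Y_{2,1})=\frac12,\qquad \pi(Y_{1,j})\leq1-\frac1{2n}.
\]

\paragraph{Depth Two.}
Define $D_j=P_{\geq\pi(Y_{1,j})+w_j}Y_{1,j}$ for $1\leq j\leq n$, and
\[
K_2=P_{\geq1}K_1\ \cup\ \{P_{\geq\pi(Y)}Y\mid Y\in\mathcal Y,\ Y\neq Y_{2,1}\}\ \cup\ \{P_{\geq1/2-b}Y_{2,1}\}.
\]
We claim that
\begin{equation}\label{eq:knap}
K_2\cup\{D_j\mid j\in S\}\text{ is satisfiable}\iff w(S)\leq b .
\end{equation}
If the set is satisfiable, adding the probabilities of the members of $\mathcal Y$ gives $n-b+w(S)\leq n$. Conversely, let $w(S)\leq b$ and start from the uniform distribution above. For each $j\in S$, move mass $w_j\leq1/(2n)$ from $G_j\cup\{Y_{2,1}\}$ to $G_j\cup\{Y_{1,j}\}$. This raises the probability of $Y_{1,j}$ by $w_j$ for $j\in S$, lowers that of $Y_{2,1}$ by $w(S)$, and changes no other probability. Lemma~\ref{lem:step} now proves~\eqref{eq:knap}.

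\paragraph{Depth Three.}
We finish with the familiar test of whether $(\frac12,\ldots,\frac12)$ lies in a knapsack polytope. The reduction outputs
\[
P_{\geq1}K_2\cup\{P_{\geq1/2}D_j\mid1\leq j\leq n\}.
\]
By Lemma~\ref{lem:step} and~\eqref{eq:knap}, this set is satisfiable if and only if some distribution on sets of weight at most $b$ contains every $j$ with probability at least $1/2$. Such a distribution has expected weight at least $b$, so some set has weight exactly $b$. Conversely, if $w(S)=b$, give probability $1/2$ to each of $S$ and its complement.
\end{proof}

\section{Applications}\label{sec:appl}

A \emph{literal} is a basic formula or its negation. Call a formula \emph{unary} if it is obtained from a basic formula by $\lnot$ and the $P_{\geq s}$ alone. If $P_{\geq0}$ is used in this construction, the formula has a constant truth value, which is easy to compute. Every other unary formula is equivalent to a tower over a literal, by the equivalences
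\[
\lnot P_{\geq s}A\leftrightarrow P_{>1-s}\lnot A,\qquad \lnot P_{>s}A\leftrightarrow P_{\geq1-s}\lnot A .
\]
Conversely, every tower over a literal abbreviates a unary formula.

\subsection{Towers over Classical Propositional Logic}

In $\LPP$ the basic formulas are the propositional variables, and every truth assignment is an evaluation.

\begin{corollary}\label{cor:cl}
The following hold in $\LPP$.
\begin{enumerate}[label=(\arabic*)]
\item Satisfiability of conjunctions of unary formulas is in $\ptime$.
\item $\tsat(\{p,\ q,\ \lnot(p\land q)\})$ is $\pspace$-complete.
\item $\tsat(\{p\land q,\ p\land\lnot q,\ \lnot p\})$ is $\pspace$-complete, even with $P_{\geq1/2}$ and $P_{\geq3/4}$ as the only operators.
\end{enumerate}
\end{corollary}

\begin{proof}
The minimal unsatisfiable sets of literals are the pairs $\{p,\lnot p\}$, so Theorem~\ref{thm:bip} gives (1). The set in (2) is minimal unsatisfiable, so Theorem~\ref{thm:dich} applies. For (3), use Lemma~\ref{lem:upper} and apply Theorem~\ref{thm:main} with $K=\emptyset$, $t=1/2$ and $\Bel=P_{\geq3/4}$.
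\end{proof}

By (3), the probabilistic version of poor man's logic is $\pspace$-hard with two variables, although the version for $\D$ is in $\ptime$.

\begin{remark}\label{rem:modal}
With $P_{\geq1}$ and $P_{>0}$ as the only operators, $\tsat(\Gamma)$ is in $\ptime$ for every base logic and every finite $\Gamma$. Consider a family of such towers of equal positive depth. By Lemma~\ref{lem:step}, it is satisfiable exactly when the arguments of the outer $P_{\geq1}$ are jointly satisfiable and remain so together with any one argument of an outer $P_{>0}$. By induction on the depth, it is therefore unsatisfiable exactly when some subfamily has jointly unsatisfiable feet and at most one $P_{>0}$ in each position. Only subfamilies with at most $|\Gamma|$ members need to be checked.
\end{remark}

\subsection{Towers over Justification Logic}

We recall the evaluations of $\PPJ$ from~\cite[Section~5.2]{Kok18}. Terms are built from constants and variables by application $\cdot$, sum $+$ and the unary operation $!$. The basic formulas are the propositional variables and the assertions $u:A$, where $u$ is a term and $A$ is any formula. An evaluation consists of a truth assignment and a function $\evid$ from terms to sets of formulas, and it makes $u:A$ true when $A\in\evid(u)$. The function $\evid$ must satisfy three conditions:
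\begin{enumerate}[label=(E\arabic*)]
\item if $A\to A'\in\evid(u)$ and $A\in\evid(u')$, then $A'\in\evid(u\cdot u')$;
\item $\evid(u)\cup\evid(u')\subseteq\evid(u+u')$;
\item for every constant $c$ and every axiom instance $A$ of $\PPJ$, we have $A\in\evid(c)$ and ${!^{n-1}c}:\cdots:c:A\in\evid({!^n}c)$ for all $n\geq1$.
\end{enumerate}
The axioms are given by finitely many schemes with simple arithmetic side conditions on the thresholds. Their instances can be recognized in polynomial time.

\begin{corollary}
In $\PPJ$, satisfiability of conjunctions of unary formulas is in $\ptime$ if no term contains application. It is $\pspace$-complete if the basic formulas are restricted to
\[
x:(p\to q),\qquad y:p,\qquad (x\cdot y):q,
\]
where $x,y$ are distinct term variables.
\end{corollary}

\begin{proof}
Given a finite set of literals, let $\evid_0$ be the least function that satisfies (E1)--(E3) and makes its positive assertions true. The set is satisfiable if and only if it contains no pair $p,\lnot p$ and no literal $\lnot(u:A)$ with $A\in\evid_0(u)$.

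The \emph{summands} of a term $u$ are $u$ itself and, if $u=u_1+u_2$, the summands of $u_1$ and $u_2$. Suppose that $u$ contains no application. By induction on $u$, we have $A\in\evid_0(u)$ exactly when, for some summand $u'$ of $u$, the assertion $u':A$ is in the given set or is required by (E3). So every finite minimal unsatisfiable set of application-free literals is either one negative literal, or one positive and one negative literal. These literals therefore form a bipartite set. The same description lets us check the criterion of Theorem~\ref{thm:bip} in polynomial time.

The set $\{x:(p\to q),\ y:p,\ \lnot((x\cdot y):q)\}$ is unsatisfiable by (E1). Its two positive members are satisfiable together. If one of them is removed, then $\evid_0(x)$ or $\evid_0(y)$ is empty, and hence so is $\evid_0(x\cdot y)$. The set is thus minimal unsatisfiable, and Theorem~\ref{thm:dich} gives hardness. Membership follows from Lemma~\ref{lem:upper}.
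\end{proof}

\section{Conclusion}\label{sec:concl}

The $\pspace$ lower bound for iterated probabilistic logic does not need Boolean connectives between the operators. It holds for towers over every finite set of ground formulas that is not bipartite, and it fails for every other finite set unless $\ptime=\pspace$. For the operator $P_{>s}$ with $1/2\leq s<1$ and negation over a lottery, the boundary between the two cases is the condition for the lottery paradox.

Two questions remain open. First, Theorem~\ref{thm:lottery} does not cover non-strict belief $P_{\geq s}$ with $1/2<s<1$. Its dual is strict, so the exact packing used in Lemma~\ref{lem:bind} is not available. Does the lottery paradox still mark the boundary? Second, the reduction for depth three uses thresholds written in binary. We do not know whether depth three stays $\np$-hard when they are written in unary.

\end{document}
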